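# The Exact Minimax Constant of Finite-Horizon Off-Policy Evaluation with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the first-order statistical limit of off-policy evaluation in time-homogeneous, finite-horizon MDPs with $d$ Bellman-complete linear features. Duan and Wang (2020) described this limit by a restricted $\chi^2$-divergence and concluded that fitted Q-iteration (FQI) attains it. Their bounds meet under a positivity condition on the features. We show that both conclusions can fail without that condition. The limit is set by a *maximal* restricted divergence $\Lambda$, which normalizes $H+1$ test functions by their pointwise maximum. A new estimator has root mean squared error $(1+o(1))\Lambda/(2\sqrt N)$. A lower bound matches this, constant included, for every law of the data features and every sequence of target feature means. We also find the worst-case order of the two failures. The restricted $\chi^2$-divergence underestimates the error by $\sqrt\kappa$, where $\kappa$ is the condition number in Duan and Wang's lower-order term, and FQI loses a factor $\sqrt{\min\{d,H,\kappa\}}$. No coverage coefficient that depends on the data only through the feature covariance can characterize the limit.

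## 1 Introduction

Logged experience is often the only evidence available about a policy that has never been deployed. Off-policy evaluation (OPE) asks how accurately the value of that policy can be estimated from the log. The answer depends on how well the data cover the policy, so a basic task is to find the right measure of coverage.

For a linear function class $\mathcal Q$, horizon $H$ and $N$ observed transitions, Duan and Wang (2020) proposed the formula
$$|\hat v-v^\pi|\asymp H^2\sqrt{\frac{1+\chi^2_{\mathcal Q}}{N}},\qquad 1+\chi^2_{\mathcal Q}:=\sup_{f\in\mathcal Q}\frac{(\mathbb E_{\mu^\pi}f)^2}{\mathbb E_{\bar\mu}f^2},\tag{1}$$
with FQI as the optimal estimator. Here $\bar\mu$ is the data distribution, and $\mu^\pi$ is the target occupancy measure that weights step $h$ in proportion to $H-h+1$. For time-homogeneous MDPs, they prove the upper half of (1) under the condition
$$\phi(x)^\top\Sigma^{-1}\phi(x')\ge0\quad\text{for all state-action pairs }x,x',\tag{2}$$
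where $\phi$ is the feature map and $\Sigma$ is its second moment under $\bar\mu$. Tabular features satisfy (2), but general features need not. Without (2), their upper bound involves a larger quantity.

We close this gap. Let $x_h$ be the state-action pair at step $h$, and define
$$\Lambda:=\sup_{f_0,\dots,f_H\in\mathcal Q}\ \frac{\sum_{j=0}^H\sum_{h=0}^{H-j}\mathbb E^\pi f_j(x_h)}{\sqrt{\mathbb E_{\bar\mu}\max_j f_j(x)^2}}.\tag{3}$$
The minimax error under the least favorable noise is $\Lambda/(2\sqrt N)$ to first order. Formula (1) corresponds to imposing $f_0=\dots=f_H$ in (3). Distinct functions are needed because a single transition can raise the expected reward at one future time and lower it at another.

Our technical results are as follows.

- **An upper bound.** A balancing estimator attains $\Lambda/(2\sqrt N)$ up to a remainder of order $N^{-3/4}\ln N$. It needs neither the behavior policy nor variance estimates (Theorem 1).
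- **A matching lower bound.** The constant $\Lambda/2$ is optimal for every law of the data features and every sequence of target feature means (Theorem 2).
- **The limit of formula (1).** The formula is correct up to a factor $O(\sqrt\kappa)$, and five-state linear MDPs attain this factor. At every sample size, the error can be $\Omega(H)$ while $\chi^2_{\mathcal Q}=O(1)$ (Theorems 3 and 4).
- **The limit of FQI.** FQI is within $O(\sqrt{\min\{d,H,\kappa\}})$ of the optimal constant. It loses this factor on instances where the rate (1) is achievable (Theorems 3 and 5).

### 1.1 Related Literature

The closest work is Duan and Wang (2020), whose model we adopt. Our examples concern formula (1) and the optimality of FQI. They do not contradict the formal theorems of that paper. Zhang et al. (2022) extend its analysis to differentiable classes, and also use a positivity condition for their sharper bound.

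Hao et al. (2021) prove that FQI is asymptotically normal, and conclude from a Cramér–Rao calculation that it is efficient. Theorem 5 shows that efficiency fails in general for the Bellman-complete model. It is classical that least squares can be inefficient under conditional moment restrictions, and that the efficiency bound depends on the conditional noise covariance (Chamberlain, 1987). We instead find the optimal error under the least favorable noise that an MDP can produce.

In time-inhomogeneous MDPs, each regression uses its own transitions, and the first-order errors of different steps are uncorrelated. Sharp or variance-dependent bounds for that setting appear in Yin and Wang (2020), Min et al. (2021), Wang et al. (2024), and Li and Jiang (2026). Amortila et al. (2026) study coverage in the discounted setting. The effect studied here comes from reusing each transition at every step of a finite horizon.

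Our estimator has the doubly robust form (Jiang and Li, 2016) and uses balancing weights in the spirit of Hirshberg and Wager (2021). We compute the weights by the drift-plus-penalty method of stochastic network optimization (Neely, 2010). To our knowledge, the coefficient $\Lambda$ and the sharp comparisons in Section 6 are new.

## 2 Problem and Model

At a state-action pair $x=(s,a)$, the MDP draws a reward $r'\in[0,1]$ and a next state $s'$ from a kernel $P(\cdot\mid x)$ that does not depend on time. Write $r(x)=\mathbb E[r'\mid x]$. For a known stationary policy $\pi$ and a known initial distribution, we wish to estimate
$$v^\pi=\mathbb E^\pi\sum_{h=0}^H r(x_h).$$
The class $\mathcal Q$ is spanned by the coordinates of a known bounded map $\phi$ into $\mathbb R^d$, and it contains the constants. Let $\phi^\pi(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\phi(s,a)$.

**Assumption 1 (Completeness).** There are $R\in\mathbb R^d$ and $M\in\mathbb R^{d\times d}$ such that $r(x)=\phi(x)^\top R$ and $\mathbb E[\phi^\pi(s')^\top\mid x]=\phi(x)^\top M$ for all $x$.

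**Assumption 2 (Data).** We observe $K$ i.i.d. episodes of $H$ transitions each, generated by a fixed, unknown Markov behavior policy. Let $N=KH$, and let $\bar\mu$ be the average law of the $H$ state-action pairs of an episode. The matrix $\Sigma=\mathbb E_{\bar\mu}\phi\phi^\top$ is invertible.

An *instance* consists of an MDP, a feature map, and the two policies with their initial distributions, subject to these assumptions.

**Notations.** Put $T=H+1$, $Z=T(T+1)/2$, and
$$\nu_h=\mathbb E^\pi\phi(x_h)=(M^\top)^h\nu_0,\qquad S_j=\sum_{h=0}^{H-j}\nu_h\quad(0\le j\le H).$$
Let $S\in\mathbb R^{T\times d}$ have rows $S_j^\top$. For $\Theta\in\mathbb R^{T\times d}$, put $\Phi(\Theta)=\mathbb E_{\bar\mu}\|\Theta\phi\|_\infty^2$. Then (3) reads $\Lambda=\sup_{\Theta\ne0}\langle\Theta,S\rangle/\sqrt{\Phi(\Theta)}$. We compare $\Lambda$ with
$$\Gamma=\Big\|\sum_jS_j\Big\|_{\Sigma^{-1}}=Z\sqrt{1+\chi^2_{\mathcal Q}},\qquad A=\sum_j\|S_j\|_{\Sigma^{-1}},\qquad B=\sum_{h=0}^H(T-h)\|\nu_h\|_{\Sigma^{-1}}.$$
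The general upper bound of Duan and Wang has leading coefficient $B$. Their lower bound has coefficient $\Gamma$, with the weights $T-h$ replaced by $H-h$.

Given an invariant state distribution $\xi^\pi$ of $\pi$, let $\Sigma^\pi=\mathbb E_{\xi^\pi}\phi^\pi(\phi^\pi)^\top$. The condition number of $\Sigma^{-1/2}\Sigma^\pi\Sigma^{-1/2}$ is denoted by $\kappa$; it is their $\kappa_1$. Only Section 6 uses it. The letters $c,C$ denote positive universal constants, and $e_j$ denotes a coordinate vector.

## 3 Off-Policy Evaluation by Balancing across Lags

### 3.1 A decomposition by lag

Let $g_j=M^jR$, so that $\phi(x)^\top g_j$ is the expected reward $j$ steps after $x$. A transition $(x,r',s')$ has one response for each lag:
$$Y_0=r',\qquad Y_j=\phi^\pi(s')^\top g_{j-1}\quad(1\le j\le H).$$
Each $Y_j$ lies in $[0,1]$ and has conditional mean $\phi(x)^\top g_j$. Given vectors $\hat g_0,\dots,\hat g_H$, define $\hat Y_j$ in the same way with $\hat g$ in place of $g$.

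**Lemma 1.** Let $\Delta_0=R-\hat g_0$ and $\Delta_j=M\hat g_{j-1}-\hat g_j$ for $j\ge1$. Then
$$\mathbb E[\hat Y_j\mid x]-\phi(x)^\top\hat g_j=\phi(x)^\top\Delta_j,\qquad v^\pi-\sum_j\nu_0^\top\hat g_j=\sum_jS_j^\top\Delta_j.$$

*Proof.* The first identity is Assumption 1. For the second, induction gives $g_t-\hat g_t=\sum_{j\le t}M^{t-j}\Delta_j$. Multiply by $\nu_0^\top$ and sum over $t\le H$. ∎

Thus any weight functions with $\mathbb E_{\bar\mu}[U_j\phi]=S_j$ can be used to correct the error of a plug-in estimate. By the Cauchy–Schwarz inequality, such weights satisfy
$$\Lambda\le\Big\|\sum_j|U_j|\Big\|_{L^2(\bar\mu)}.\tag{4}$$

### 3.2 The estimator

The following algorithm finds weights that are nearly balanced and have mean square nearly $\Lambda^2$. It assigns each transition to a single lag. We rescale the features so that $\|\phi\|_2\le1$, which does not change $\Lambda$, and write $\phi_n=\phi(x_n)$.

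> **Algorithm 1 (Lag-balanced OPE).** Let $K\ge64$, $K_0=\lceil K^{3/4}\rceil$, $K'=K-K_0$, $N'=K'H$ and $\alpha=K^{-1/2}$.
>
> 1. From the first $K_0$ episodes, compute the least-squares estimates $\hat R,\hat M$ (zero if the Gram matrix is singular). Set $\hat g_j=\hat M^j\hat R$ and $\hat S_j=\sum_{h\le H-j}(\hat M^\top)^h\nu_0$.
> 2. Set $\Theta_1=0\in\mathbb R^{T\times d}$, and process the remaining episodes $k=1,\dots,K'$ in order. For each transition $n$ of episode $k$, let
> $$j_n\in\arg\max_j|(\Theta_k\phi_n)_j|,\qquad w_n=(\Theta_k\phi_n)_{j_n},$$
> breaking ties by the smallest index. At the end of the episode, set
> $$G_k=\frac1H\sum_{n\in\text{episode }k}w_ne_{j_n}\phi_n^\top,\qquad \Theta_{k+1}=\Theta_k+\alpha(\hat S-G_k).$$
> 3. Output the projection $\hat v$ onto $[0,T]$ of
> $$\tilde v=\sum_j\nu_0^\top\hat g_j+\frac1{N'}\sum_nw_n\big(\hat Y_{n,j_n}-\phi_n^\top\hat g_{j_n}\big).$$

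### 3.3 Relation to FQI

FQI outputs $\hat v_{\rm FQI}=\sum_j\nu_0^\top\hat M^j\hat R$, where $\hat R,\hat M$ are fitted on all the data with a fixed ridge parameter. To first order, it uses the weights $W_j(x)=S_j^\top\Sigma^{-1}\phi(x)$. More precisely,
$$\sqrt N(\hat v_{\rm FQI}-v^\pi)\Rightarrow\mathcal N(0,\sigma_{\rm FQI}^2),\qquad\sigma_{\rm FQI}^2=\mathbb E\Big(\sum_jW_j(x)\delta_j\Big)^2,\tag{5}$$
where $x\sim\bar\mu$ and $\delta_j=Y_j-\phi(x)^\top g_j$. This is the limit theorem of Hao et al. (2021), regrouped by lag; Appendix C includes a derivation. Each $W_j$ has the smallest $L^2$ norm among balancing weights for its own lag. Together, however, they need not make the right side of (4) small.

## 4 Finite-Sample Error Bound

**Theorem 1 (Upper bound).** Suppose that $\|\phi\|_2\le1$ and $\Sigma\succeq I/L$. Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\sqrt{\mathbb E(\hat v-v^\pi)^2}\le\frac{\Lambda}{2\sqrt N}+\frac{C(HL)^C\ln N}{N^{3/4}}.$$

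The algorithm does not use $L$. We have not optimized the polynomial in the remainder. The complete proof is in Appendix A.

### 4.1 Proof Outline

By Lemma 1, the error is the sum of a martingale and a product of two small terms. The responses essentially lie in $[0,1]$, so the martingale is controlled by $\frac14\sum_n\mathbb Ew_n^2$. The definition of $\Lambda$ gives $2\langle\Theta,S\rangle\le\Lambda^2+\Phi(\Theta)$, which yields a drift inequality for $\|\Theta_k\|_F^2$. That inequality bounds both the size of the weights and their imbalance.

## 5 Minimax Lower Bound

For an instance $\mathcal I$, let $\mathcal N_\epsilon(\mathcal I)$ consist of the instances obtained by changing each $P(\cdot\mid x)$ by at most $\epsilon$ in total variation. The local minimax constant of $\mathcal I$ is
$$\mathfrak R(\mathcal I)=\lim_{\epsilon\downarrow0}\ \liminf_{K\to\infty}\ \inf_{\hat v}\ \sup_{\mathcal I'\in\mathcal N_\epsilon(\mathcal I)}\sqrt{N\,\mathbb E_{\mathcal I'}(\hat v-v^\pi_{\mathcal I'})^2}.$$
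It depends on the noise as well as on coverage. To isolate coverage, we keep the data features and target means fixed and let the rewards and noise vary.

**Definition.** An instance $\mathcal I^+$ with the same horizon and features $(\phi,\psi)$ is a *null extension* of $\mathcal I$ if:

- $\phi$ has the same law under the data distribution, and the same target means $\nu_0,\dots,\nu_H$, in both instances;
- $\mathbb E_{\bar\mu}[\psi\mid\phi]=0$, and $\mathbb E^\pi\psi(x_h)=0$ for $0\le h\le H$.

The extra features carry no distribution shift. Indeed, the new matrix $S$ is $(S,0)$ and the new covariance is block diagonal, so $\Gamma$, $A$ and $B$ are unchanged. So is $\Lambda$: by conditional Jensen, adding $\psi$-components to the test functions cannot decrease the denominator of (3).

**Theorem 2 (Exact minimax constant).** For every instance $\mathcal I$,
$$\sup_{\mathcal I^+\text{ a null extension of }\mathcal I}\mathfrak R(\mathcal I^+)=\frac{\Lambda(\mathcal I)}2.$$
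The supremum is unchanged if only $H$ extra features are allowed.

**Remark.** The statement holds separately for each $\mathcal I$. A valid guarantee whose leading coefficient is unchanged by null extensions therefore cannot improve on $\Lambda/2$ at any instance. The complete proof is in Appendix B.

### 5.1 Proof Outline

Let $f_0,\dots,f_H$ attain (3). We append to the state a ledger of future rewards, which the target policy pays out one entry per step. A logged transition typically writes $\pm(f_j(x))_j/\max_j|f_j(x)|$ into the reward and the ledger, with one random sign. Biasing that sign by $\theta\max_j|f_j(x)|$ shifts entry $j$ by $\theta f_j(x)$, for all $j$ at once. The change in value is then given by the numerator of (3), and the Fisher information by the square of its denominator.

## 6 Limits of the Restricted $\chi^2$-Divergence and of FQI

We first bound the gaps between the coefficients and then show that the bounds are attained. The proofs are in Appendices C, D and E.

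**Theorem 3 (Comparison).** Every instance satisfies $\Gamma\le\Lambda\le A\le B$ and $\sigma_{\rm FQI}\le A/2$. Moreover,
$$A\le\sqrt{\min\{d,T\}}\;\Lambda\qquad\text{and}\qquad A\le4\sqrt\kappa\;\Gamma.$$
Under (2), $\Lambda=\Gamma$.

The inequality involving $\kappa$ says that the vectors $S_j$ cannot cancel much in a norm for which the target dynamics is a contraction. It shows that the upper half of (1) holds without positivity whenever $\kappa=O(1)$. The next theorem shows that the dependence on $\kappa$ is necessary for every estimator.

**Theorem 4 (Failure of formula (1)).** Let $H,K\ge1$ and $\bar\kappa,X\ge C$. There are two linear MDP instances with five states, two actions and $d=5$, differing only in their kernels, with the following properties. Both have $\kappa\le\bar\kappa$ and $1+\chi^2_{\mathcal Q}\le X$. On at least one of them, any given estimator satisfies
$$\mathbb P\left(|\hat v-v^\pi|\ge c\min\Big\{H,\ H^2\sqrt{\bar\kappa X/N}\Big\}\right)\ge\frac14.$$

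By Theorems 1, 3 and 4, the best leading term expressible through $\kappa$ and $\chi^2_{\mathcal Q}$ has order
$$H^2\sqrt{\kappa(1+\chi^2_{\mathcal Q})/N}.$$
Taking $\bar\kappa$ of order $N$ also shows that no sample size depending only on $(d,H,\chi^2_{\mathcal Q})$ guarantees error $o(H)$.

**Theorem 5 (Suboptimality of FQI).** Let $m\ge2$ and $H\ge2m$. There is an instance with $d=4m+2$, $\kappa=4(m+2)$ and $\chi^2_{\mathcal Q}\le4$ such that:

1. $\Lambda\le3T^2$, while $\sigma_{\rm FQI}\ge\sqrt m\,T^2/31$.
2. For all $h\le H$ and $\bar\mu$-almost every $x$, the regression target of FQI has
$$\tfrac{27}{256}(T-h)^2\le\operatorname{Var}\big[r'+V^\pi_{h+1}(s')\mid x\big]\le\tfrac{31}{256}(T-h)^2,$$
where $V^\pi_{h+1}$ is the value function from step $h+1$.
3. A second behavior policy in the same MDP has the same $\Sigma$, but has $\Lambda\ge\sqrt m\,T^2/8$.

By part 1, Algorithm 1 achieves the rate (1) on this instance, and FQI misses it by a factor of order $\sqrt m\asymp\sqrt{\min\{d,H,\kappa\}}$. By part 2, each individual regression is almost homoscedastic. The loss comes from correlations between regressions.

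Part 3 gives two data distributions that share $(\Sigma,M,R,\nu_0)$ and whose constants in Theorem 2 differ by a factor of at least $\sqrt m/24$. They have the same restricted $\chi^2$-divergence from *every* distribution. Consequently, no other choice of occupancy measure, and no combination of such divergences, characterizes the limit.

**Remark (Discounted MDPs).** With discount factor $\gamma$, the analogue of $S_j$ is $\gamma^j\sum_{h\ge0}\gamma^h\nu_h$. These vectors are parallel, so the analogue of (3) is maximized by equal test functions. This explains why the discounted theorem of Duan and Wang needs no positivity condition.

## 7 Summary

In time-homogeneous, finite-horizon linear OPE, the first-order error that coverage can guarantee is exactly $\Lambda/(2\sqrt N)$, and a simple balancing estimator attains it. The restricted $\chi^2$-divergence gives this answer under positivity, and otherwise can fall short by $\Theta(\sqrt\kappa)$. FQI can lose $\Theta(\sqrt{\min\{d,H,\kappa\}})$. The exact answer depends on the law of the data features beyond their second moments.

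# Appendices

## A Proof of the Finite-Sample Upper Bound

Write $\mathsf p$ for a quantity at most $C(HL)^C$, which may change from line to line. We may assume that $K$ exceeds any fixed such quantity, since otherwise the claim follows from $|\hat v-v^\pi|\le T$. Since $\operatorname{tr}\Sigma\le1$, we have $d\le L$. Also
$$\Phi(\Theta)\ge\frac1T\,\mathbb E_{\bar\mu}\|\Theta\phi\|_2^2\ge\frac{\|\Theta\|_F^2}{TL},\tag{6}$$
and hence $\Lambda\le\sqrt{TL}\,\|S\|_F\le\mathsf p$.

### A.1 The Initial Estimates

For every vector $u$, the function $\phi^\top M^ju$ is a conditional expectation of $\phi^\top u$, so it is bounded by $\|u\|_2$. Therefore $\|M^j\|_2\le\sqrt L$ for all $j$. Likewise, $\|R\|_2\le\sqrt L$.

The episode averages of $\phi\phi^\top$, $\phi\,\phi^\pi(s')^\top$ and $\phi r'$ are i.i.d. across episodes. Their entries lie in $[-1,1]$, and their means are $\Sigma$, $\Sigma M$ and $\Sigma R$. By Hoeffding's inequality, outside an event of probability $6d^2/N^2$, every entry of their averages over $K_0$ episodes is within $2\sqrt{\ln N/K_0}$ of its mean. The excluded event contributes at most $\mathsf p/N$ to the root mean squared error. We now condition on the first $K_0$ episodes and assume that this event does not occur.

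The normalized Gram matrix is then at least $I/(2L)$, so
$$\|\hat M-M\|_2+\|\hat R-R\|_2\le\mathsf p\sqrt{\ln N/K_0}.$$
Expanding the power and grouping consecutive factors of $M$ gives
$$\|\hat M^j-M^j\|_2\le\sqrt L\Big(\big(1+\sqrt L\,\|\hat M-M\|_2\big)^j-1\Big).$$
Let $\Delta$ be the matrix with rows $\Delta_j^\top$. It follows that
$$\max_j\|\hat g_j-g_j\|_2,\quad\|\hat S-S\|_F,\quad\|\Delta\|_F\ \le\ \varepsilon:=\mathsf p\sqrt{\ln N/K_0}\ \le\ 1.$$

### A.2 The Weights

Put $\hat\Lambda=\Lambda+\sqrt{TL}\,\varepsilon$. By (6), every $\Theta$ satisfies
$$2\langle\Theta,\hat S\rangle\le2\hat\Lambda\sqrt{\Phi(\Theta)}\le\hat\Lambda^2+\Phi(\Theta).$$
Let $a_k$ be the average of $w_n^2$ over episode $k$. By construction and the independence of episodes,
$$\langle\Theta_k,G_k\rangle=a_k,\qquad\|G_k\|_F^2\le a_k,\qquad\mathbb E[a_k\mid\Theta_k]=\Phi(\Theta_k).$$
Set $Q=\hat\Lambda^2+2\alpha\|\hat S\|_F^2$. Squaring the update and using $\|\hat S-G_k\|_F^2\le2\|\hat S\|_F^2+2a_k$, we obtain
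$$\mathbb E\|\Theta_{k+1}\|_F^2\le\mathbb E\|\Theta_k\|_F^2+\alpha Q-\alpha(1-2\alpha)\,\mathbb E\Phi(\Theta_k).\tag{7}$$
Summing over $k$ gives
$$\frac1{N'}\sum_n\mathbb Ew_n^2\le\frac Q{1-2\alpha}.\tag{8}$$
By (6) and $\alpha\le1/4$, the right side of (7) is at most $(1-\frac\alpha{2TL})\mathbb E\|\Theta_k\|_F^2+\alpha Q$. Induction gives $\mathbb E\|\Theta_k\|_F^2\le2TLQ$ for all $k$.

Let $\bar G=\sum_kG_k/K'$. The updates telescope to $\hat S-\bar G=\Theta_{K'+1}/(\alpha K')$. Since $K'\ge K/2$,
$$\big(\mathbb E\|\bar G-S\|_F^2\big)^{1/2}\le\varepsilon+\mathsf pK^{-1/2}.\tag{9}$$

### A.3 Proof of Theorem 1

Let $\mathcal F_n$ be generated by $x_n$ and all earlier transitions. Both $j_n$ and $w_n$ are $\mathcal F_n$-measurable. Lemma 1 gives
$$\tilde v-v^\pi=\langle\bar G-S,\Delta\rangle+\frac1{N'}\sum_nw_n\Big(\hat Y_{n,j_n}-\mathbb E[\hat Y_{n,j_n}\mid\mathcal F_n]\Big).$$
By (9), the first term has $L^2$ norm at most $\varepsilon(\varepsilon+\mathsf pK^{-1/2})\le\mathsf pN^{-3/4}\ln N$.

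The second term is a sum of martingale differences, and $\hat Y_{n,j}\in[-\varepsilon,1+\varepsilon]$. By (8), its $L^2$ norm is at most
$$\Big(\frac12+\varepsilon\Big)\sqrt{\frac Q{(1-2\alpha)N'}}\le\frac\Lambda{2\sqrt N}+\frac{\mathsf p\ln N}{N^{3/4}}.$$
Here we used $\sqrt Q\le\Lambda+\mathsf p(\varepsilon+K^{-1/4})$ and $N/N'\le1+CK^{-1/4}$. Projection onto $[0,T]$ does not increase the error. ∎

## B Proof of the Minimax Lower Bound

We prove the two inequalities in Theorem 2 separately.

### B.1 The Supremum Is at Most $\Lambda/2$

Normalize an instance $\mathcal I$ as in Theorem 1, and let $\mathcal I'\in\mathcal N_\epsilon(\mathcal I)$. Under either policy, the law of each $x_h$ changes by at most $H\epsilon$ in total variation. Thus $S'\to S$ and $\Sigma'\to\Sigma$ uniformly as $\epsilon\to0$. By (6),
$$|\Phi'(\Theta)-\Phi(\Theta)|\le H\epsilon\|\Theta\|_F^2\le H\epsilon\,TL\,\Phi(\Theta).$$
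Hence $\Lambda(\mathcal I')\to\Lambda(\mathcal I)$ uniformly, and Theorem 1 gives $\mathfrak R(\mathcal I)\le\Lambda(\mathcal I)/2$. The same argument applies to each null extension, which has the same $\Lambda$.

### B.2 Constructing the Extension

The supremum in (3) is attained, by compactness. Let $F=(f_0,\dots,f_H)$ attain it, normalized so that $F^*(x)=\|F(x)\|_\infty$ satisfies $\mathbb E_{\bar\mu}(F^*)^2=1$. Fix $\eta\in(0,1)$, and put $\tau_0=1$ and $\tau_1=\eta$.

The new states are $(s,\ell)$, with a ledger $\ell=(\ell_0,\dots,\ell_{H-1})\in[-1,1]^H$. The new actions are $(a,\iota)$, with a switch $\iota\in\{0,1\}$. The extra features are $\psi=\iota\ell$.

For small $|\theta|$, a transition of the instance $\mathcal I_\theta$ draws $s'$ as in $\mathcal I$. It independently draws a sign $\xi$ with mean $\theta F^*(x)/\tau_\iota$, and sets
$$y=(1-\eta)\,\iota\,(\ell,0)+\tau_\iota\,\xi\,\frac{F(x)}{F^*(x)},\qquad r'=\frac{1+y_0}2,\qquad\ell'=(y_1,\dots,y_H),$$
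with the convention $0/0=0$. For both values of $\iota$, we have $y\in[-1,1]^T$.

Both policies generate $(s,a)$ as before. The target starts with $\ell=0$ and always takes $\iota=1$. The behavior policy starts with an independent uniform $\ell\in\{\pm1\}^H$, and takes $\iota=1$ independently with probability $\eta^3$ at each step. The conditional mean of $y$ is
$$(1-\eta)(\psi,0)+\theta F(x).\tag{10}$$
This is linear in the features, so Assumption 1 holds.

At $\theta=0$, negating the initial ledger and all the signs preserves their joint law. This operation negates every ledger and leaves all pairs $(s,a)$ and all switches unchanged. Hence $\mathbb E_{\bar\mu}[\psi\mid\phi]=0$ and $\mathbb E^\pi\psi(x_h)=0$. The first step of an episode gives $\mathbb E_{\bar\mu}\psi\psi^\top\succeq\eta^3I/H$, so the covariance is invertible. Thus $\mathcal I_0$ is a null extension of $\mathcal I$. For each $\epsilon>0$, we have $\mathcal I_\theta\in\mathcal N_\epsilon(\mathcal I_0)$ when $|\theta|$ is small enough.

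### B.3 Value and Fisher Information

Iterating (10), the mean of $y_0$ at step $t$ under the target is $\theta\sum_{j\le t}(1-\eta)^j\,\mathbb E^\pi f_j(x_{t-j})$. Therefore
$$v^\pi_\theta=\frac T2+\frac{\theta\Lambda_\eta}2,\qquad\Lambda_\eta:=\sum_{j=0}^H(1-\eta)^j\sum_{h=0}^{H-j}\mathbb E^\pi f_j(x_h),$$
and $\Lambda_\eta\to\Lambda$ as $\eta\to0$.

Reveal all signs to the estimator. The joint law of the original state-action trajectories, the switches and the initial ledgers does not depend on $\theta$. Given these, the signs are independent with means $\theta t_n$, where $t_n=F^*(x_n)/\tau_{\iota_n}$ is bounded. The remaining data are determined by these variables. The Fisher information is thus $\sum_n\mathbb E[t_n^2/(1-\theta^2t_n^2)]$. Since $\sum_n\mathbb Et_n^2=N(1-\eta^3+\eta)$, it is at most $N(1+2\eta)$ on an interval $|\theta|\le\theta_0$ that does not depend on $N$.

We use the van Trees inequality with the cosine-squared prior (Gill and Levit, 1995). For a smooth family with Fisher information at most $J$ on $[-\theta_0,\theta_0]$, it states that every estimator satisfies
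$$\sup_{|\theta|\le\theta_0}\mathbb E_\theta(\hat\theta-\theta)^2\ge(J+10/\theta_0^2)^{-1}.$$
Our likelihood ratio is a positive polynomial in $\theta$ with bounded coefficients, so the inequality applies. Letting $N\to\infty$ gives
$$\mathfrak R(\mathcal I_0)\ge\frac{|\Lambda_\eta|}{2\sqrt{1+2\eta}}.$$
Letting $\eta\to0$ completes the proof of Theorem 2. ∎

## C Proof of Theorem 3

### C.1 Elementary Comparisons

Restricting (3) to equal test functions gives $\Gamma\le\Lambda$. The weights $W_j$ satisfy $\mathbb E_{\bar\mu}[W_j\phi]=S_j$ and $\|W_j\|_{L^2(\bar\mu)}=\|S_j\|_{\Sigma^{-1}}$. So (4) and the triangle inequality give $\Lambda\le A\le B$. Under (2), every $W_j$ is nonnegative, and (4) gives $\Lambda\le\|\sum_jW_j\|_{L^2(\bar\mu)}=\Gamma$.

Next, take $f_j=W_j/\|S_j\|_{\Sigma^{-1}}$ in (3); here $S_j\neq0$ because $\mathcal Q$ contains the constants. The numerator equals $A$. The function $\max_jf_j^2$ is at most $\sum_jf_j^2$, which has mean $T$. It is also at most $\phi^\top\Sigma^{-1}\phi$, which has mean $d$. Hence $A\le\sqrt{\min\{d,T\}}\,\Lambda$.

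For FQI, Lemma 1 with $\hat g_j=\hat M^j\hat R$ gives
$$\hat v_{\rm FQI}-v^\pi=S_0^\top(\hat R-R)+\sum_{j\ge1}S_j^\top(\hat M-M)\hat g_{j-1}.$$
The least-squares errors are $O_{\mathbb P}(N^{-1/2})$, and the normalized Gram matrix converges to $\Sigma$. The right side therefore equals
$$\frac1N\sum_n\sum_jW_j(x_n)\delta_{n,j}+o_{\mathbb P}(N^{-1/2}).$$
The terms indexed by $n$ are bounded martingale differences, and the episodes are i.i.d. The central limit theorem gives (5). Since $\mathbb E[\delta_j^2\mid x]\le1/4$, Minkowski's inequality gives $\sigma_{\rm FQI}\le A/2$.

### C.2 Partial Sums of a Contraction

**Lemma 2.** Let $\mathsf C$ be a linear contraction on an inner product space with norm $|\cdot|$, and let $y_k=\sum_{h<k}\mathsf C^h\nu$. Then
$$\sum_{k=1}^T|y_k|\le(2+\sqrt3)\,\Big|\sum_{k=1}^Ty_k\Big|.$$

*Proof.* We repeatedly use $y_{i+k}=y_i+\mathsf C^iy_k$. Let $\bar y=T^{-1}\sum_{k=1}^Ty_k$. Since $|y_l-y_i|\le|y_{l-i}|$ for $i<l$,
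$$T^2|\bar y|^2=T\sum_{k=1}^T|y_k|^2-\sum_{1\le i<l\le T}|y_l-y_i|^2\ge\sum_{k=1}^Tk|y_k|^2.\tag{11}$$
For $0<k<T$, we have $|y_T|\le|y_k|+|y_{T-k}|$. By Cauchy–Schwarz,
$$\frac{k(T-k)}T|y_T|^2\le k|y_k|^2+(T-k)|y_{T-k}|^2.$$
Summing over $k$ gives $\sum_{k<T}k|y_k|^2\ge\frac{T^2-1}{12}|y_T|^2$. With (11), this yields
$$T^2|\bar y|^2\ge\Big(\frac{T^2-1}{12}+T\Big)|y_T|^2\ge\frac{(T+1)^2}{12}|y_T|^2.\tag{12}$$
Finally,
$$y_k+\mathsf C^k\bar y=\frac1T\sum_{i=1}^Ty_{k+i}=\bar y+\frac1T\sum_{i=1}^k\mathsf C^iy_T,$$
so $|y_k|\le2|\bar y|+\frac kT|y_T|$. The sum over $k$ is at most $2T|\bar y|+\frac{T+1}2|y_T|$, and (12) finishes the proof. ∎

Jensen's inequality and the invariance of $\xi^\pi$ give $M^\top\Sigma^\pi M\preceq\Sigma^\pi$, as observed by Duan and Wang. If $\kappa<\infty$, then $M^\top$ is a contraction for the dual norm $\|\cdot\|_{(\Sigma^\pi)^{-1}}$. Apply Lemma 2 in that norm with $\nu=\nu_0$, so that $y_k=S_{T-k}$. Converting both sides to $\|\cdot\|_{\Sigma^{-1}}$ costs a total factor $\sqrt\kappa$. This proves $A\le4\sqrt\kappa\,\Gamma$. ∎

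## D Proof of Theorem 4

The construction develops the two-state example of Duan and Wang. One coordinate is poorly covered by the data, and its target mean changes sign during the episode.

### D.1 Construction

Let $\rho,q\in(0,1/2]$ and $\theta\in[0,1/2]$. Put $\epsilon=1/(4T)$ and $\beta=1-\epsilon$, so that $\beta^T\ge3/4$. Let $\bar\beta=Z^{-1}\sum_{h=0}^H(T-h)\beta^h$.

There are four active states $(z,y)\in\{\pm1\}^2$ and an absorbing state $o$ with reward zero. Feature vectors are probability vectors on the five states. Under action 1, and at $o$ under either action, the feature is the point mass at the current state. Under action 0 at $(z,y)$, it gives each active state $(\tilde z,\tilde y)$ the mass
$$\tfrac14\big(1+\rho z\tilde z+\tfrac13y\tilde y+\tfrac13zy\tilde z\tilde y\big)\ge\tfrac1{12}.$$
A transition from an active state first draws $(\tilde z,\tilde y)$ from the feature vector. It then moves to $(z',y')$ with probability
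$$\beta\,\mathbf 1\{(z',y')=(\tilde z,\tilde y)\}+\frac\epsilon4\Big(1-\frac{\bar\beta z'}2\Big)(1+\theta\tilde zy'),$$
and pays $r'=(1+y')/2$. The kernel is linear in the features, so this is a linear MDP and Assumption 1 holds.

The target always takes action 1. It starts in an active state, with $\mathbb Ey_0=0$ and $\mathbb Ez_0=(1-\bar\beta)/2$. The behavior policy always takes action 0. It starts at $o$ with probability $1-q$, and otherwise at a uniform active state.

### D.2 Coverage

The means $\bar z_h=\mathbb E^\pi z_h$ satisfy $\bar z_{h+1}=\beta\bar z_h-\epsilon\bar\beta/2$. Thus $\bar z_h=(\beta^h-\bar\beta)/2$, and $\mathbb E_{\mu^\pi}z=0$.

Each $f\in\mathcal Q$ takes some value $a_o$ at $o$. On active states it has the form
$$f((z,y),1)=a_0+a_1z+a_2y+a_3zy,\qquad f((z,y),0)=a_0+\rho a_1z+\tfrac13(a_2y+a_3zy).$$
In an active behavior episode, each active state has probability at least $\beta/12\ge1/16$ at every step. Hence, up to universal constants,
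$$\mathbb E_{\bar\mu}f^2\asymp a_o^2+q\,(a_0^2+\rho^2a_1^2+a_2^2+a_3^2).$$
Since $|\mathbb E_{\mu^\pi}f|\le|a_0|+|a_2|+|a_3|$, we get $1+\chi^2_{\mathcal Q}\le C/q$.

The stationary law of the target on the active states is a mixture of the laws $\frac14(1-\bar\beta z'/2)(1\pm\theta y')$. It therefore gives each active state mass at least $1/16$. Let $\xi^\pi$ mix this law, with weight $q$, and the point mass at $o$. Then $\mathbb E_{\xi^\pi}f(s,1)^2\asymp a_o^2+q\sum_{i=0}^3a_i^2$, so $\kappa\le C/\rho^2$. We may therefore choose $q\asymp1/X$ and $\rho^2\asymp1/\bar\kappa$ to meet both constraints for every $\theta$.

### D.3 The Gap between Values

We have $\mathbb E^\pi y_{h+1}=\beta\,\mathbb E^\pi y_h+\epsilon\theta\bar z_h$. Let $I$ take the value $i\in\{0,\dots,H\}$ with probability $(T-i)/Z$, and put $l_i=(1-\beta^{T-i})/(T-i)$. Since $\mathbb E\bar z_I=0$,
$$v^\pi_\theta-v^\pi_0=\frac\theta2\sum_{i=0}^H\bar z_i(1-\beta^{T-i})=\frac{\theta Z}2\operatorname{Cov}(\bar z_I,l_I).$$
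For $i<H$ and $k=T-i-1$,
$$\bar z_i-\bar z_{i+1}=\frac{\epsilon\beta^i}2\ge\frac\epsilon4,\qquad l_{i+1}-l_i=\frac\epsilon{k(k+1)}\sum_{j<k}(\beta^j-\beta^k)\ge\frac{\epsilon^2\beta^k}2\ge\frac{\epsilon^2}4.$$
For an independent copy $I'$ of $I$, it follows that
$$\operatorname{Cov}(\bar z_I,l_I)=\tfrac12\,\mathbb E\big[(\bar z_I-\bar z_{I'})(l_I-l_{I'})\big]\le-\frac{\epsilon^3}{16}\operatorname{Var}I.$$
Since $\operatorname{Var}I=(T-1)(T+2)/18\ge T^2/18$, we conclude that $|v^\pi_\theta-v^\pi_0|\ge c\,\theta T$.

### D.4 Reduction to Testing

Under action 0 at an active state, each of the four transition probabilities is at least $1/16$. Each changes by at most $\epsilon\theta\rho/2$ between the parameters $0$ and $\theta$. The $\chi^2$-divergence between the two transition laws, and hence their KL divergence, is at most $16\epsilon^2\theta^2\rho^2=\theta^2\rho^2/T^2$.

By the chain rule, the two data laws have KL divergence at most $qN\theta^2\rho^2/T^2$. Take $\theta=\frac12\min\{1,T/(\rho\sqrt{qN})\}$. Pinsker's inequality then bounds their total variation distance by $1/2$. So any estimator errs by at least $|v^\pi_\theta-v^\pi_0|/2$ with probability at least $1/4$ under one of the two laws. ∎

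## E Proof of Theorem 5

The construction uses the familiar pair of incoherent bases, spikes and sinusoids (Donoho and Huo, 2001). They have the same covariance but contribute very differently to (4).

### E.1 Construction

View $\mathbb C^m$ as a real space with inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$. Let $\omega$ be a primitive $T$-th root of unity, and let $D=\operatorname{diag}(\omega,\dots,\omega^m)$. Write $\mathbf 1$ for the all-ones vector and $u_t=D^t\mathbf 1$. Then
$$\sum_{t\in\mathbb Z_T}u_t=0,\qquad\sum_{t\in\mathbb Z_T}u_tu_t^*=TI.$$

A state is a triple $(z,b,y)\in\mathbb C^m\times\mathbb C^m\times\{\pm1\}$ with $\|z\|_2\le2\sqrt m$ and $\|b\|_1\le1$. Every state-action pair has a feature vector $(1,z,b,y)\in\mathbb R^{4m+2}$ and a noise direction $\mathsf n\in\mathbb C^m$. The target action copies $(z,b,y)$ from the state and has $\mathsf n=0$. Every other action specifies its own $(z,b,y,\mathsf n)$, regardless of the state.

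A transition draws independent signs $\xi$ and $y'$, with means $0$ and $y$, and sets
$$\tilde b=b+\xi\mathsf n,\qquad r'=\tfrac12+\tfrac38y'+\tfrac18\langle\mathbf 1,\tilde b\rangle,\qquad s'=(Dz,D\tilde b,y').$$
The conditional means are linear in the features, so Assumption 1 holds.

The other actions are those used by the behavior policy, which draws them independently at each step. It chooses $y\in\{\pm\frac12\}$, a unit complex number $\zeta$, $t\in\mathbb Z_T$ and $k\in\{1,\dots,m\}$, all uniformly and independently. It then selects one of the following types.

| Type | Probability | $z$ | $b$ | $\mathsf n$ |
|---|---|---|---|---|
| I | $2/T^2$ | $\zeta u_t$ | $0$ | $0$ |
| II | $2/T^2$ | $\zeta\mathbf 1$ | $0$ | $0$ |
| III | $2/T^2$ | $\zeta\sqrt m\,e_k$ | $0$ | $\zeta e_k$ |
| IV | $2/T^2$ | $0$ | $\zeta e_k$ | $0$ |
| V | $1-8/T^2$ | $0$ | $0$ | $0$ |

In every case $\|\tilde b\|_1\le1$, so $r'\in[0,1]$.

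For $\xi^\pi$, take $(z,b)$ of type I or type IV with probability $2/T^2$ each, and zero otherwise. Let $y$ be an independent uniform sign. This law is invariant under the target. Since $\mathbb E_\zeta\langle a,\zeta z\rangle^2=|a^*z|^2/2$,
$$\Sigma=\operatorname{diag}\Big(1,\ \frac{2I+\mathbf 1\mathbf 1^*}{T^2},\ \frac I{mT^2},\ \frac14\Big),\qquad\Sigma^\pi=\operatorname{diag}\Big(1,\ \frac I{T^2},\ \frac I{mT^2},\ 1\Big).$$
Thus $\kappa=4(m+2)$.

The target starts from $z=u_1-\mathbf 1$, $b=0$ and a uniform sign $y$. At step $h$ it has $z=u_{h+1}-u_h$, so
$$S_j=(T-j,\ u_{-j}-\mathbf 1,\ 0,\ 0),\qquad\sum_jS_j=(Z,\ -T\mathbf 1,\ 0,\ 0).$$
Hence $\Gamma^2=Z^2+T^4m/(m+2)\le5Z^2$, which gives $\chi^2_{\mathcal Q}\le4$.

### E.2 The Optimal Constant

Consider the weights
$$U_j=T-j+T^2\operatorname{Re}(\zeta)\,\big(T\,\mathbf 1\{\text{type I},\ t=-j\}-\mathbf 1\{\text{type II}\}\big).$$
Since $\mathbb E[\zeta\operatorname{Re}\zeta]=1/2$, they satisfy $\mathbb E_{\bar\mu}[U_j\phi]=S_j$. Moreover,
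$$\sum_j|U_j|\le Z+T^3\,|\operatorname{Re}\zeta|\,\mathbf 1\{\text{type I or II}\}.$$
By (4), $\Lambda\le Z+\sqrt2\,T^2\le3T^2$.

### E.3 The Variance of FQI

The centered responses are
$$\delta_j=\tfrac38(y'-y)+\tfrac18\xi c_j,\qquad c_j=\langle\mathbf 1,D^j\mathsf n\rangle\in[-1,1].$$
We have $r'+V^\pi_{h+1}(s')=\sum_{j=0}^{H-h}Y_j$. On the data its conditional variance is $\frac{27}{256}(T-h)^2+\frac1{64}\big(\sum_{j\le H-h}c_j\big)^2$. This proves part 2.

On type III, $c_j=\operatorname{Re}(\zeta\omega^{kj})$. Since $2m<T$, orthogonality of characters gives $\sum_jc_j=0$ and $\sum_jc_ju_{-j}=\frac T2\zeta e_k$. The diagonal entries of $(2I+\mathbf 1\mathbf 1^*)^{-1}$ equal $\frac{m+1}{2(m+2)}$. Therefore
$$\sum_jc_jW_j=\sum_j(T-j)c_j+\frac{T^3\sqrt m}4\cdot\frac{m+1}{m+2}.$$
The first term has mean zero over $\zeta$, and the second is at least $3T^3\sqrt m/16$.

In (5), keep only type III and only the contribution of $\xi$, which is independent of $y'$. Jensen's inequality gives
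$$\sigma_{\rm FQI}^2\ge\frac2{T^2}\cdot\frac1{64}\cdot\Big(\frac{3T^3\sqrt m}{16}\Big)^2\ge\frac{mT^4}{31^2}.$$
This completes part 1.

### E.4 A Second Behavior Policy

Move the probability of type I to type III. The two types have the same feature covariance, so $\Sigma$ is unchanged.

Let $\Pi=I-\mathbf 1\mathbf 1^*/m$, and take $f_j=\langle\Pi u_{-j},z\rangle$ in (3). The numerator is $\sum_j\|\Pi u_{-j}\|_2^2=T(m-1)$. Under the new behavior policy, every $f_j$ vanishes except on type III. That type now has probability $4/T^2$, and on it $|f_j|\le2\sqrt m$. The denominator is therefore at most $4\sqrt m/T$, and
$$\Lambda\ge\frac{T^2(m-1)}{4\sqrt m}\ge\frac{\sqrt m\,T^2}8.$$
This proves part 3. ∎
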